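\documentclass[fleqn]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}

\title{On sequential commitment and the commitment value\\ in generic $N$-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a finite $N$-player game, we study the commitment game in which the players announce mixed strategies once each, in a fixed order, having observed all earlier announcements. For two players, \citet{SZ10} showed that in generic games the leader's subgame perfect equilibrium payoff does not depend on how ties are broken. We show that this fails for every $N\ge3$: on an open set of games, the leader's equilibrium payoffs fill nearly the whole range of his payoff function. Nevertheless, generic games with any number of players have a commitment value. Call an equilibrium inducible if each of its continuations is approximately reproduced on an open set of earlier commitments. Every game has an inducible equilibrium, and in a generic game all of them have the same path. The same path results from optimistic tie-breaking, with closures taken at each stage, and, for almost every game, from backward induction on finite grids refined from the last mover to the first. Generically, it is a Nash equilibrium of the simultaneous move game if and only if it is pure. In generic three-player games it is the only equilibrium path on which the last player does not randomize, and the leader's equilibrium payoffs form an interval whose lower end is the commitment value. With four players, there are open sets of games on which neither of these two criteria identifies it.
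\end{abstract}

\noindent\textbf{Keywords:} Commitment Value, Leadership Game, Subgame Perfect, Tie-Breaking, Generic Uniqueness, Multilevel Optimization\\[0.2cm]
\textbf{JEL Classification:} C72. \textbf{AMS Subject Classification:} 91A65, 91A06, 91A18.

\section{Introduction}\label{intro}
Two classical constructions solve a game by optimization alone. In backward induction \citep{Ku53}, the players choose among finitely many moves, one after the other. For generic payoffs nobody is ever indifferent, and the outcome is unique whatever the number of players. In the minorant game of \citet{NM53}, one player announces a \emph{mixed} strategy and the other replies to it. Here indifference cannot be assumed away. A leader who mixes will typically push the follower exactly to a point at which two replies are equally good, so outside zero-sum games the outcome appears to depend on how this tie is resolved.

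\Citet{SZ10} proved that, in non-degenerate bimatrix games, the leader's payoff does not depend on it. By an arbitrarily small change of his commitment he can induce the reply that he prefers, and hence he obtains the same payoff in all subgame perfect equilibria. On the strength of this result, \citet{LM16} call the leader's lowest equilibrium payoff his \emph{commitment value}. They ask whether a theory of non zero-sum games can be founded on the leader-follower scheme, that is, on optimization, in place of the Nash equilibrium.

Such a theory has to cope with more than two players. In the extension considered in both of these papers the followers move simultaneously, which brings back the Nash equilibrium and its multiplicity. The extension that stays within optimization lets \emph{all} players commit, one after the other. This is the model of \citet{CS06}, who show that the optimal commitment is NP-hard to compute with three players; see also \citet{BO99} on hierarchies of leaders and \citet{SO24} for a recent use of the model. In this literature ties are resolved by a convention. To our knowledge, it has not been determined whether generic games have a solution that needs no such convention. The two-player argument does not iterate, because the first mover selects the game that the others play, and he may select a degenerate one on purpose.

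In the present paper we settle this question for finite games in which every player commits once and has at least two pure strategies. We first show that subgame perfection alone determines the leader's payoff in generic games only if $N\le2$. For every $N\ge3$ and all sizes of the strategy sets, there is an open set of games in which his equilibrium payoffs cover an arbitrarily large fraction of his payoff range (Theorem \ref{open}).

Our main result is that a commitment value exists all the same. We call an equilibrium \emph{inducible} if whatever the later players do after some history, they also do, approximately, after an open set of nearby histories. The requirement does not say in whose favor ties are resolved. Every game has an inducible equilibrium, and outside a lower-dimensional set of games all inducible equilibria have the same path, which we call the \emph{commitment path} (Theorem \ref{main}). The theorem also applies to hierarchies with compact semialgebraic strategy sets and continuous semialgebraic payoffs, after a generic linear perturbation.

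We then compare the commitment path with other solutions of finite games. Generically it is the unique outcome of the optimistic convention, provided that closures are taken so that the maxima exist. For almost every game it is the limit of ordinary backward induction on finite grids, when later players' grids are refined first. In generic games it is a Nash equilibrium of the simultaneous move game exactly when it is pure, which extends a result of \citet{LM16} to $N$ players.

For generic three-player games the picture is complete (Theorem \ref{three}). The leader's equilibrium payoffs form an interval, its lower end is the commitment value, and every equilibrium path other than the commitment path requires the last player to randomize. With four players, robust examples show that neither characterization survives. We also exhibit a limitation of the concept: on an open set of three-player games, an arbitrarily small private shock to the last player's payoff moves the leader's payoff from near the bottom of his range to near the top.

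The closest earlier results concern two players. Besides the two papers above, \citet{BSV23} and \citet{BWN26} study optimistic solutions of generic bimatrix games, and \citet{KL96} prove generic well-posedness of sup-inf problems in spaces of functions. Generic finiteness of equilibrium outcomes in finite trees is due to \citet{KW82}; it does not apply here, since every player has a continuum of moves. We use the description of equilibrium paths of \citet{Ha85}, semialgebraic genericity in the manner of \citet{BZ94}, and standard arguments on minimal upper semicontinuous correspondences, for which see \citet{HH09}. Other borrowed ideas are credited where they are used.

\subsection{Outline}
Section \ref{definitions} contains the definitions, the known results that we need, and a motivating example. Existence and generic uniqueness for inducible equilibria are proved in section \ref{inducible}. Section \ref{compare} relates the commitment path to optimistic tie-breaking, to finite grids and to Nash equilibria. Section \ref{spe} examines the remaining subgame perfect equilibria.

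\section{Definitions}\label{definitions}
Player $k\in\{1,\ldots,N\}$ has a finite set $S_k$ of at least two pure strategies and the set of mixed strategies $X_k=\Delta(S_k)$. We put $S=\prod_kS_k$ and $X=\prod_kX_k$. A game is a tuple $u=(u_1,\ldots,u_N)$ of functions on $S$, extended multilinearly to $X$. The games with given strategy sets form a Euclidean space $P$.

In the \emph{commitment game} of $u$, players $1,\ldots,N$ choose $x_1,\ldots,x_N$ in this order, and player $k$ receives $u_k(x)$. Player 1 is called the \emph{leader}. Player $k$ observes the history $x_{<k}=(x_1,\ldots,x_{k-1})$, an element of $H_k=X_1\times\cdots\times X_{k-1}$. Thus $H_1$ is a single point and $H_{N+1}=X$. A strategy of player $k$ is a function from $H_k$ to $X_k$; there are no lotteries over commitments. For $h\in H_k$, we denote by $u|h$ the game of players $k,\ldots,N$ with payoffs $u_l(h,\cdot)$.

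A strategy profile determines \emph{continuations} $\pi_k:H_k\to X$, where $\pi_k(h)$ is the complete play that begins with $h$ and follows the profile from then on. In particular $\pi_{N+1}$ is the identity, and the value of $\pi_1$ is the \emph{path} of the profile. The profile is subgame perfect if
\[u_k(\pi_k(h))\ge u_k(\pi_{k+1}(h,y))\qquad\text{for all }k\le N,\ h\in H_k,\ y\in X_k.\]
We then call it an \emph{equilibrium}, and reserve the term Nash equilibrium for the simultaneous move game. The leader's lowest and highest equilibrium payoffs are $\alpha^L$ and $\alpha^H$.

For a set $T\subseteq Q\times Y$, the \emph{fiber} $T[q]$ consists of the points of $T$ with first coordinate $q$. For instance, if $T\subseteq X$ and $h\in H_k$, then $T[h]=\{x\in T:x_{<k}=h\}$. We say that $T$ \emph{covers} $Q$ if no fiber is empty. If $T$ is closed, $Y$ is compact and $W$ is open, then $\{q:T[q]\subseteq W\}$ is open.

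A subset of a semialgebraic set is \emph{generic} if it contains a relatively open and dense semialgebraic subset. We use the following facts \citep[Chapter 2]{BCR98}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set is a finite union of locally closed sets, so a dense semialgebraic subset is generic. The complement of a generic subset of $P$ lies in a set of lower dimension, and has measure zero. All ambient spaces below are complete, so a residual semialgebraic subset is generic by Baire's theorem.

\subsection{Existing results: equilibrium paths}\label{exist}
For a closed set $T\subseteq X$ that covers $H_{k+1}$, let
\[\mathcal B_k(T)=\Big\{x\in T: u_k(x)\ge\sup_{y\in X_k}\ \min_{x'\in T[x_{<k},y]}u_k(x')\Big\}.\]
These are the plays that player $k$ can be made to accept by threats taken from $T$. The next lemma is essentially due to \citet{Ha85}. It holds for arbitrary non-empty compact metric spaces $X_k$ and continuous payoffs.

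\begin{lemma}\label{harris}
(a) $\mathcal B_k(T)$ is closed and covers $H_k$.

(b) Let $T_{N+1}=X$, and for each $k\le N$ let $T_k\subseteq\mathcal B_k(T_{k+1})$ be closed and cover $H_k$. Then every $x\in T_1$ is the path of an equilibrium with $\pi_k(H_k)\subseteq T_k$ for all $k$.

(c) If $E_{N+1}=X$ and $E_k=\mathcal B_k(E_{k+1})$, then $E_1$ is the set of all equilibrium paths.
\end{lemma}
\begin{proof}
(a) The minimum over a fiber of a closed set is lower semicontinuous, and so is a supremum of such functions. Hence $\mathcal B_k(T)$ is closed. For each $h\in H_k$, it contains the maximizers of $u_k$ on $T[h]$.

(b) Start with $\pi_1=x$. Given $\pi_k$, let player $k$ choose the $k$-th coordinate of $\pi_k(h)$ at $h$. If $y$ is this coordinate, put $\pi_{k+1}(h,y)=\pi_k(h)$. Otherwise let $\pi_{k+1}(h,y)$ minimize $u_k$ on $T_{k+1}[h,y]$. No deviation is profitable, since $\pi_k(h)\in\mathcal B_k(T_{k+1})$.

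(c) By downward induction, every equilibrium satisfies $\pi_k(H_k)\subseteq E_k$. The converse is (b).
\end{proof}

For $N=2$, \citet{SZ10} show that the leader's equilibrium payoffs form the interval $[\alpha^L,\alpha^H]$, and that $\alpha^L=\alpha^H$ in non-degenerate games. The reason is that in such games each pure best reply to a commitment is \emph{inducible}: it is the unique best reply on open sets of commitments arbitrarily close to the given one.

\subsection{Motivation: a tie that cannot be tipped}
\begin{example}\label{basic}
Three players have two strategies each, and use the first one with probabilities $p,q,r$ respectively. Fix $0<\theta<1/4$ and let
\begin{equation}\label{ex}
u_1=q(1-r),\qquad u_2=\frac{2r}{\theta}-q,\qquad u_3=r\Big(p+q-\frac32\Big).
\end{equation}
Player 2 wants $r=1$ and has to pay for it by raising $q$. If $p<1/2$ he cannot obtain it, and the continuation is $(q,r)=(0,0)$. If $p>1/2$, the continuation is $(3/2-p,1)$. In both cases the leader receives $0$. At $p=1/2$, player 2 can make player 3 indifferent by choosing $q=1$, but he cannot tip the balance. Any reply $r\ge\theta/2$ makes $q=1$ worthwhile for him, and the leader then receives $1-r$. Hence the leader's equilibrium payoffs fill $[0,1-\theta/2]$.
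\end{example}

The subgame at $p=1/2$ is degenerate, but a perturbation of the payoffs only changes the value of $p$ at which the degeneracy occurs (section \ref{indet}). What distinguishes the equilibria with positive leader payoff is that their continuation is unlike anything that happens at nearby commitments. This suggests the following definition.

\begin{definition}\label{ind}
An equilibrium is inducible if for every $k$, every $h\in H_k$ and every open set $W\subseteq X$ containing $\pi_k(h)$, there is a non-empty open set $U\subseteq H_k$ with $\pi_k(U)\subseteq W$.
\end{definition}

Since $\pi_k(h)$ begins with $h$, the set $U$ is close to $h$ when $W$ is small. In the terminology of \citet{Ke32}, the continuations are quasi-continuous. In a non-degenerate bimatrix game, the definition says just that the follower always uses a pure reply.

\section{Inducible equilibria and the commitment value}\label{inducible}
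Multilinearity plays no role in this section, so we allow more general games. A \emph{semialgebraic family} is given by non-empty compact semialgebraic sets $X_k$, continuous semialgebraic functions $f_1,\ldots,f_N$ on $X$, and a finite-dimensional linear space $V$ of continuous semialgebraic functions that separates the points of $X$. Its games are the elements of $P=\prod_k(f_k+V)$. Finite games are obtained with $f_k=0$ and $V$ the space of multilinear functions. Linear perturbations of a given game are obtained with $V$ the space of linear functions of the whole profile $x$.

We will use the following fact repeatedly. If $C\subseteq X$ is non-empty and compact, then
\begin{equation}\label{unique}
\text{the functions in $f_k+V$ that have a unique maximizer on $C$ are dense in $f_k+V$.}
\end{equation}
Indeed, the convex function $v\mapsto\max_C(f_k+v)$ is differentiable almost everywhere on $V$. Evaluation at any maximizer is a subgradient of it, and distinct points give distinct evaluations.

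\subsection{Existence}
\begin{proposition}\label{existence}
Every commitment game with non-empty compact metric strategy sets and continuous payoffs has an inducible equilibrium.
\end{proposition}
\begin{proof}
Put $T_{N+1}=X$. Given $T_{k+1}$, let $T_k$ be minimal among the closed subsets of $\mathcal B_k(T_{k+1})$ that cover $H_k$. It exists by Zorn's lemma, because the fibers are compact. Lemma \ref{harris} gives an equilibrium with $\pi_k(H_k)\subseteq T_k$ for all $k$. Let $W$ be an open set containing $\pi_k(h)$. By minimality, $T_k\setminus W$ does not cover $H_k$. So the open set $U=\{h'\in H_k:T_k[h']\subseteq W\}$ is non-empty, and $\pi_k(U)\subseteq W$.
\end{proof}

\subsection{Uniqueness in generic games}
We will carry out backward induction for all games of the family at once, keeping only the limits of unique optimal choices. The point of the proof is that, for a generic game, any continuation that can be approached by perturbing the \emph{payoffs} can also be approached by perturbing the \emph{earlier commitments}.

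Let $Q$ be a complete separable metric space and $Y$ a compact metric space. A closed set $T\subseteq Q\times Y$ that covers $Q$ is \emph{irreducible over $Q$} if every open set that meets $T$ contains a whole fiber. Such an open set then contains all fibers over a non-empty open subset of $Q$.

\begin{lemma}\label{irr}
Let $T$ be irreducible over $Q$.

(a) The union of the fibers over any dense subset of $Q$ is dense in $T$.

(b) $T[q]$ is a single point for a residual set of $q\in Q$.

(c) If $Q=Q'\times Q''$, then $T[q']$ is irreducible over $Q''$ for a residual set of $q'\in Q'$.
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), consider the set of $q$ such that $T[q]\subseteq Q\times B$ for some open ball $B$ of radius $1/n$. It is open. It meets every non-empty open $U\subseteq Q$, since $U\times B$ meets $T$ for some such ball. Intersect these sets over $n$.

For (c), let $B$ range over a countable base of $Q''\times Y$. Let $U_B$ be the open set of those $q'$ for which $T[q',q'']\subseteq Q'\times B$ for some $q''$. Suppose that $T[q']$ meets $Q'\times B$. For each open neighborhood $U$ of $q'$, the set $U\times B$ meets $T$ and so contains a fiber. Thus $q'\in\overline{U_B}$. It follows that $T[q']$ is irreducible over $Q''$ unless $q'$ belongs to one of the nowhere dense sets $\overline{U_B}\setminus U_B$.
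\end{proof}

Define subsets of $P\times X$ by $R_{N+1}=P\times X$ and
\[M_k=\big\{(u,x)\in R_{k+1}: x\text{ is the unique maximizer of }u_k\text{ on }R_{k+1}[u,x_{<k}]\big\},\qquad R_k=\overline{M_k}.\]
When convenient, fibers such as $R_k[u]$ and $R_k[u,h]$ are regarded as subsets of $X$. By induction, the sets $R_1\subseteq\cdots\subseteq R_{N+1}$ are closed and semialgebraic, and $R_k[u]$ does not depend on $u_1,\ldots,u_{k-1}$.

\begin{lemma}\label{rirr}
$R_k$ is irreducible over $P\times H_k$.
\end{lemma}
\begin{proof}
This is trivial for $k=N+1$. Assume it for $k+1$. For $h\in H_k$, the set $R_{k+1}[u,h]$ is non-empty, compact and independent of $u_k$. By \eqref{unique} and compactness, $R_k[u,h]$ is non-empty.

Let $W$ be an open set that meets $R_k$. It contains a point $(u,x)\in M_k$, and also the closure of an open neighborhood $W'$ of this point. Since the maximizer $x$ is unique, there is a number $c<u_k(x)$ such that the open set
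\[W'\cup\{(u',x'):u'_k(x')<c\}\]
contains $R_{k+1}[u,x_{<k}]$. It therefore contains $R_{k+1}[u',h']$ for all $(u',h')$ in an open neighborhood $U$ of $(u,x_{<k})$ in $P\times H_k$. Next, the open set
\[\{(u',x'):(u',x'_{<k})\in U,\ u'_k(x')>c\}\]
meets $R_{k+1}$ at $(u,x)$. By the induction hypothesis, it contains the fibers of $R_{k+1}$ over a non-empty open subset of $P\times H_{k+1}$. The projection of that subset is a non-empty open set $U'\subseteq U$. For $(u',h')\in U'$, the maximum of $u'_k$ on $R_{k+1}[u',h']$ exceeds $c$, so all maximizers lie in $W'$. Hence the part of $M_k$ over $U'$ lies in $W'$, and the part of $R_k$ over $U'$ lies in $\overline{W'}\subseteq W$.
\end{proof}

Consider the following conditions on a pair $(u,h)\in P\times H_k$, where $k\le N$:
\begin{itemize}
\item[$(r1)$] $u_k$ has a unique maximizer on $R_{k+1}[u,h]$, and this is the only point of $R_k[u,h]$;
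\item[$(r2)$] $R_{k+1}[u,h]$ is irreducible over $X_k$.
\end{itemize}
The maximizer is unique on a dense set of pairs by \eqref{unique}, and it then belongs to $R_k[u,h]$. By Lemmas \ref{irr} and \ref{rirr}, there is a residual set of pairs at which $R_k[u,h]$ is a single point and $(r2)$ holds. All these conditions are first-order. Hence the interior $\Omega_k$ of the set of pairs satisfying $(r1)$ and $(r2)$ is semialgebraic and dense in $P\times H_k$.

Let $P^*$ be the interior of the set of games $u$ such that, for every $k\le N$,
\begin{equation}\label{pstar}
R_k[u]\text{ is irreducible over }H_k\qquad\text{and}\qquad\Omega_k[u]\text{ is dense in }H_k.
\end{equation}
The first condition is residual by Lemma \ref{irr}(c). So is the second, since for each non-empty member $B$ of a countable base of $H_k$, the games with $\Omega_k[u]\cap B\ne\emptyset$ form an open dense set. Both conditions are first-order, so $P^*$ is open, dense and semialgebraic. As $H_1$ is a point, every $u\in P^*$ satisfies $(r1)$ and $(r2)$ for $k=1$. We write $R_1[u]=\{x^*(u)\}$. Thus $x^*(u)$ is the unique maximizer of $u_1$ on $R_2[u]$. The map $x^*$ is semialgebraic, and it is continuous on $P^*$ because $R_1$ is closed and $X$ is compact.

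\begin{theorem}\label{main}
Let $P$ be the space of finite $N$-player games with given strategy sets, or any other semialgebraic family. For every game $u$ in the generic set $P^*$:

(a) All inducible equilibria have the path $x^*(u)$. Moreover, for each $k$, they have the same continuations on an open dense subset of $H_k$.

(b) For every $\epsilon>0$, the leader has a non-empty open set of commitments after which the continuation of every inducible equilibrium is within $\epsilon$ of $x^*(u)$.
\end{theorem}
\begin{proof}
Fix an inducible equilibrium. We show by downward induction that $\pi_k(H_k)\subseteq R_k[u]$. This is trivial for $k=N+1$, so assume it for $k+1$.

First let $h\in\Omega_k[u]$, and let $m$ be the maximum of $u_k$ on $R_{k+1}[u,h]$. By the induction hypothesis, $\pi_k(h)\in R_{k+1}[u,h]$. By $(r2)$, for every $\epsilon>0$ there is $y\in X_k$ such that $u_k>m-\epsilon$ on all of $R_{k+1}[u,h,y]$. Player $k$ can deviate to $y$, so $u_k(\pi_k(h))=m$. By $(r1)$, $\pi_k(h)$ is the only point of $R_k[u,h]$.

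Now suppose that $\pi_k(h)\notin R_k[u]$ for some $h\in H_k$. By Definition \ref{ind}, $\pi_k$ maps a non-empty open set into the complement of the closed set $R_k[u]$. That open set meets the dense set $\Omega_k[u]$, a contradiction.

This completes the induction and proves (a). Part (b) follows from $\pi_2(H_2)\subseteq R_2[u]$ and $(r2)$ for $k=1$, applied to the open ball of radius $\epsilon$ around $x^*(u)$.
\end{proof}

\begin{definition}
For $u\in P^*$, we call $x^*=x^*(u)$ the commitment path and $\alpha^*=u_1(x^*)$ the commitment value of the leader, for the given order of the players.
\end{definition}

By Proposition \ref{existence}, $x^*$ is an equilibrium path, so $\alpha^L\le\alpha^*\le\alpha^H$.

\section{The commitment path, tie-breaking conventions and Nash equilibria}\label{compare}
From now on all games are finite. We identify $x\in X$ with the product distribution that it defines on $S$, so that payoffs are linear, and we take convex hulls in $\Delta(S)$. Write $\Phi(u)=R_1[u]$. The symbols $\Phi$, $P^*$ and $x^*$ are also used for games with fewer players. Note that for the last player, $R_N[u,h]$ consists of $h$ followed by any of his pure best replies.

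\begin{lemma}\label{ties}
Let $u$ be any finite game, $k\le N$ and $h\in H_k$.

(a) $R_k[u,h]=\{h\}\times\Phi(u|h)$.

(b) Every maximizer of $u_k$ on $\conv R_{k+1}[u,h]$ lies in $\conv R_k[u,h]$.

(c) The set $\{(u',x)\in P\times X:x\in\conv R_k[u',x_{<k}]\}$ is closed.
\end{lemma}
\begin{proof}
(a) The map $\rho(u,x)=(u|x_{<k},\,x_k,\ldots,x_N)$ is continuous. It is open, because $u\mapsto u|h$ is a linear surjection for each $h$. Hence taking preimages under $\rho$ commutes with taking closures. By downward induction on $l\ge k$, the sets $M_l$ and $R_l$ are the preimages of the corresponding sets for the games of players $k,\ldots,N$. The case $l=k$ is the claim.

(b) Let $z$ be such a maximizer and let $c\in\mathbb R^S$. By \eqref{unique}, there are $c_n\to c$ such that $u_k+c_n/n$ has a unique maximizer $x^n$ on $R_{k+1}[u,h]$. We have $(u_k+c_n/n)(x^n)\ge(u_k+c_n/n)(z)$ and $u_k(x^n)\le u_k(z)$, so $c_n(x^n)\ge c_n(z)$. Since $R_{k+1}[u,h]$ does not depend on $u_k$, any limit point $x$ of the $x^n$ lies in $R_k[u,h]$, and $c(x)\ge c(z)$. Thus no linear function strictly separates $z$ from the compact set $R_k[u,h]$.

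(c) This follows from Carath\'eodory's theorem, since $R_k$ is closed and $X$ is compact.
\end{proof}

\subsection{Optimistic tie-breaking}
Under the optimistic convention, each player may select any of the optimal continuations of his successors. Let $O_{N+1}=X$, and let $O_k$ be the closure of
\[\{x\in O_{k+1}:x\text{ maximizes }u_k\text{ on }O_{k+1}[x_{<k}]\}.\]
The closure is needed. If the leader's payoff in \eqref{ex} is replaced by $p(1-r)$, an optimistic player 2 obtains $r=1$ exactly when $p\ge1/2$, so without it the leader's supremum $1/2$ would not be attained.

\begin{proposition}\label{optimistic}
If $u\in P^*$, then $O_1=\{x^*(u)\}$.
\end{proposition}
\begin{proof}
We show by downward induction that
\[R_k[u,h]\subseteq O_k[h]\subseteq\conv R_k[u,h]\qquad\text{for all }h\in H_k.\]
This is trivial for $k=N+1$. If it holds for $k+1$, then $R_{k+1}[u,h]\subseteq O_{k+1}[h]\subseteq\conv R_{k+1}[u,h]$ for each $h\in H_k$, and $u_k$ has the same maximum on these three sets. The second inclusion for $k$ follows from Lemma \ref{ties}(b) and (c). For $h\in\Omega_k[u]$, the first inclusion follows from $(r1)$. It extends to all $h$ by \eqref{pstar} and Lemma \ref{irr}(a), since $O_k$ is closed. The case $k=1$ is the claim.
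\end{proof}

\subsection{Commitments of finite precision}\label{grids}
Suppose that player $k$ may only use probabilities that are multiples of $1/n_k$. The resulting \emph{grid game} is a finite game of perfect information. For $u\in P^*$, let $\delta_u(n_1,\ldots,n_N)$ be the largest distance from $x^*(u)$ to one of its equilibrium paths. No restriction is placed on the way ties are broken.

\begin{proposition}\label{grid}
For Lebesgue almost every finite game $u$,
\[\limsup_{n_1\to\infty}\ \limsup_{n_2\to\infty}\cdots\limsup_{n_N\to\infty}\ \delta_u(n_1,\ldots,n_N)=0.\]
\end{proposition}
\begin{proof}
For $N=1$, a game in $P^*$ has a unique maximizer, which is pure, so $\delta_u=0$. Let $N>1$. There are countably many rational points $y\in X_1$, and $u\mapsto u|y$ is a linear surjection. By induction, for almost every $u\in P^*$ all these games $u|y$ lie in $P^*$ and satisfy the claim. By Lemma \ref{ties}(a), $R_2[u,y]=\{(y,x^*(u|y))\}$ for rational $y$.

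Fix $\epsilon>0$. Since $x^*$ is the unique maximizer of $u_1$ on the compact set $R_2[u]$, there is $\gamma>0$ such that every $x\in X$ within $\gamma$ of $R_2[u]$ with $u_1(x)>\alpha^*-\gamma$ is within $\epsilon$ of $x^*$. By $(r2)$, for all large $n_1$ the leader's grid contains a point $y$ with $u_1(y,x^*(u|y))>\alpha^*-\gamma$.

Fix such an $n_1$, and let $\bar\delta(n_2,\ldots,n_N)$ be the maximum of $\delta_{u|y'}$ over the finitely many grid points $y'$. Whenever $\bar\delta$ is below a suitable positive threshold, every equilibrium path is within $\gamma$ of $R_2[u]$, and it pays the leader more than $\alpha^*-\gamma$ because he could choose $y$. Hence $\delta_u\le\epsilon+C\bar\delta$, with $C$ independent of $n_2,\ldots,n_N$. The iterated upper limit of $\bar\delta$ is zero, and the claim follows.
\end{proof}

\subsection{Nash equilibria and pure commitment paths}
\citet{LM16} show that in a non-degenerate bimatrix game, a pure commitment optimal strategy and the reply to it form a Nash equilibrium. A related converse for almost all bimatrix games is given by \citet{BSV23}. For generic games, both directions hold with any number of players.

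\begin{proposition}\label{nash}
In a generic finite game, $x^*$ is a Nash equilibrium if and only if it is a pure strategy profile. In that case it is a strict Nash equilibrium.
\end{proposition}
\begin{proof}
We first show that, generically, the leader's pure strategies all have different payoffs against $x^*_{-1}$. Fix $s\ne t$ in $S_1$. The games in $P^*$ with $u_1(s,x^*_{-1})=u_1(t,x^*_{-1})$ form a semialgebraic set. Suppose that it has an interior point $u$. For $a\in S$, put $d(a)=u_1(s,a_{-1})-u_1(t,a_{-1})$, and let $g$ be the indicator function of $\{a_1=s\}$. For small $\tau,\eta\ge0$, let $x(\tau,\eta)$ be the commitment path when $u_1$ is replaced by $u_1+\tau d+\eta g$. It is the unique maximizer of this function on the fixed set $R_2[u]$. The leader's indifference between $s$ and $t$ reads
\[d(x(\tau,\eta))=-\eta.\]
In particular, $d$ vanishes at both $x(\tau,0)$ and $x(0,0)$, so uniqueness gives $x(\tau,0)=x(0,0)$. The optimality of $x(\tau,\eta)$ and of $x(0,0)$ implies that $\tau d+\eta g$ is at least as large at the former as at the latter. For $\eta>0$ this means
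\[g(x(\tau,\eta))\ge g(x(0,0))+\tau.\]
Letting $\eta\to0$ with $\tau>0$ fixed contradicts the continuity of $x^*$. So the set has empty interior, as required.

We now use induction on $N$, the case $N=1$ being clear. For generic $u$, each game $u|s$ with $s\in S_1$ lies in $P^*$ and satisfies the proposition. We may also assume that if $x^*(u|s)$ is pure, then $x^*$ is constant near $u|s$, because the boundary of a semialgebraic set is nowhere dense. If $x^*_1=s$ is pure, then $x^*_{-1}=x^*(u|s)$ by Lemma \ref{ties}(a).

If $x^*$ is a Nash equilibrium, then $x^*_1$ is pure by the first part of the proof, and $x^*_{-1}$ is pure by induction. Conversely, let $x^*$ be pure with $x^*_1=s$. By induction, $x^*_{-1}$ is a strict Nash equilibrium of $u|s$. For $t\ne s$ and small $\epsilon>0$, local constancy shows that $((1-\epsilon)s+\epsilon t,\,x^*_{-1})\in R_2[u]$. Since $x^*$ is the unique maximizer of $u_1$ on this set, $u_1(t,x^*_{-1})<u_1(x^*)$.
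\end{proof}

\section{Subgame perfect equilibria and the number of players}\label{spe}
We now drop the requirement of inducibility. For $N=2$ and $u\in P^*$ nothing changes. By $(r2)$, the leader has commitments to which all best replies give him nearly $\alpha^*$. Every equilibrium path lies in $\conv R_2[u]$, on which $x^*$ is the only maximizer of $u_1$. So $x^*$ is the only equilibrium path, in agreement with \citet{SZ10}.

\subsection{Indeterminacy on open sets of games}\label{indet}
\begin{theorem}\label{open}
Let $N\ge3$, let every player have at least two pure strategies, and let $0<\theta<1/4$. There is a non-empty open set of games in which all payoffs of the leader lie in $[-\theta,1+\theta]$ and every number in $[2\theta,1-2\theta]$ is an equilibrium payoff of the leader. The games of this set that lie in $P^*$ have $\alpha^*\le\theta$.
\end{theorem}
\begin{proof}
Let $p,q,r$ be the probabilities of the first strategies of players 1, 2, 3, and define $u_1,u_2$ by \eqref{ex}. Player 3 receives $p+q-3/2$ from his first strategy, $0$ from his second, and $-1$ from any other. Each later player receives $1$ from his first strategy and $0$ otherwise. Let $u'$ be any game whose entries differ from these by less than $\eta=\theta/4$.

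By backward induction, players $N,\ldots,4$ always use their first strategies, and player 3 uses only his first two. Let $d(x_1,x_2)$ be the advantage of his first strategy over his second in $u'$. It is within $2\eta$ of $p+q-3/2$. Let $e$ be the first strategy of player 2 and put $D(x_1)=d(x_1,e)$. Any other pure strategy of player 2 lowers $d$ by at least $1-4\eta$, so
\begin{equation}\label{slope}
d(x_1,x_2)\le D(x_1)-\tfrac12(1-q).
\end{equation}

If $D(x_1)\le0$, then $r=0$ is a best reply to every $x_2$, and against this reply player 2 chooses $q=0$. This equilibrium of the subgame gives the leader less than $\eta$. If $D(x_1)<0$, every equilibrium of the subgame is of this kind.

If $D(x_1)>0$, player 2 obtains $r=1$ by choosing $e$, which is better for him than any play with $r=0$. So any equilibrium continuation has $r>0$, and hence $d\ge0$. An arbitrarily small move of $x_2$ towards $e$ ensures $d>0$, and $u'_2$ is strictly increasing in $r$. Therefore $r=1$, and again the leader receives less than $\eta$.

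The affine function $D$ is negative when $p=0$ and positive when $p=1$, so it has a zero $\bar x_1$. After $\bar x_1$, any $x_2\ne e$ leads to $r=0$ by \eqref{slope} and pays player 2 less than $\eta$. After $(\bar x_1,e)$, every $r$ is a best reply. For $r\in[\theta,1-\theta]$, the play $(\bar x_1,e,r)$ pays player 2 more than $1-\eta$ and the leader more than $\theta-\eta>\eta$. It is therefore an equilibrium path, supported by the continuations described above. As $r$ varies, the leader's payoff covers $[2\theta,1-2\theta]$.

Finally, every non-empty open set of commitments contains a point with $D\ne0$. If $u'\in P^*$, Proposition \ref{existence} and Theorem \ref{main}(b) give $\alpha^*\le\eta$.
\end{proof}

The high payoffs in Theorem \ref{open} cannot simply be dismissed. If the last player's response is smoothed by private information, the single point $\bar x_1$ opens up into a narrow window, which a precise leader can hit.

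\begin{proposition}\label{noise}
Let $u'$ be a $2\times2\times2$ game in the open set constructed above. Suppose that the payoff of player 3 from his first strategy is increased by $\tau\xi$, where $\xi$ is observed only by him and has a continuous, strictly increasing distribution function on $\mathbb R$. For all sufficiently small $\tau>0$, the leader has a commitment that gives him more than $1-2\theta$ against all optimal responses of the other two players.
\end{proposition}
\begin{proof}
Player 3 chooses his first strategy with probability $r=F(d/\tau)$, where $F(t)=\Pr(\xi>-t)$ is an increasing bijection from $\mathbb R$ to $(0,1)$. For small $\tau$, the leader can choose $x_1$ with $D(x_1)=\tau F^{-1}(\theta)$. By \eqref{slope}, $r\le\theta$ for all $x_2$. The choice $e$ pays player 2 more than $1-\eta$, so any optimal choice has $2r/\theta>1-2\eta$, and in particular $r>\theta/4$. By \eqref{slope} again,
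\[1-q\le2\tau\big(F^{-1}(\theta)-F^{-1}(\theta/4)\big).\]
The leader thus receives at least $(1-O(\tau))(1-\theta)-\eta$, which exceeds $1-2\theta$ for small $\tau$.
\end{proof}

Hence the commitment value describes players who reply exactly, with commonly known payoffs. With three players it need not be the limit of the leader's payoff under vanishing private information.

\subsection{Three-player games}
To find all sources of indeterminacy with three players, we must understand the degenerate bimatrix games that the leader may hand to the other two. Let $(A,B)$ be an arbitrary bimatrix game. Denote the first mover's mixed strategies by $y\in Y$, and the two payoffs against column $j$ by $A_j(y)$ and $B_j(y)$. Any affine function on $Y$ can serve as a column. Let $Y(j)$ be the set on which $j$ is a best reply, and put
\[w=\sup_{y\in Y}\ \min\{A_j(y):y\in Y(j)\},\]
the minimum being taken over $j$. By Lemma \ref{harris}, a commitment and a best reply to it form an equilibrium path if and only if they pay the first mover at least $w$. A pair $(y,j)$ is an \emph{optimistic solution} if it maximizes $A_j(y)$ among all pairs with $y\in Y(j)$.

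\begin{lemma}\label{limit}
In any bimatrix game, every equilibrium path $(y,j)$ with a pure reply is a limit of optimistic solutions of games that converge to $(A,B)$. Consequently, $(y,j)\in\conv\Phi(A,B)$.
\end{lemma}

The case $B=0$ corresponds to the theorem of \citet{Bi21} on the outcomes that a follower can obtain by misreporting his payoffs, and the modification of column $j$ in the second case below is modelled on their construction. The perturbation $B-\epsilon A$ is Molodtsov's device, see \citet{LoM96}.

\begin{proof}
Let $B^\epsilon=B-\epsilon A$ with $\epsilon>0$. If $l$ is a best reply to $y'$ under $B^\epsilon$ and $l'$ is one under $B$, adding the two inequalities gives $A_l(y')\le A_{l'}(y')$. Hence
\begin{equation}\label{molod}
A_l(y')\le w\quad\text{whenever $l$ is a best reply to $y'$ under $B^\epsilon$.}
\end{equation}

Suppose first that $y$ maximizes $A_j$ on $Y(j)$. Add $\sqrt\epsilon$ to column $j$ of $B^\epsilon$, and let $Y_\epsilon$ be the new best reply region of $j$. For small $\epsilon$ it contains $Y(j)$, and its limit points as $\epsilon\to0$ lie in $Y(j)$. Let $y^\epsilon$ maximize $A_j(\cdot)-\frac12\|\cdot-y\|^2$ on $Y_\epsilon$. Then
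\[A_j(y^\epsilon)\ge A_j(y)+\tfrac12\|y^\epsilon-y\|^2,\]
so $y^\epsilon\to y$. By the first-order condition, $y^\epsilon$ maximizes the affine function $A_j(\cdot)-\langle y^\epsilon-y,\cdot-y^\epsilon\rangle$ on $Y_\epsilon$, with value $A_j(y^\epsilon)\ge w$. Replace column $j$ of $A$ by this function. A best reply $l\ne j$ in the new game is also a best reply under $B^\epsilon$, so it pays at most $w$ by \eqref{molod}. Thus $(y^\epsilon,j)$ is an optimistic solution of the new game, and the new games converge to $(A,B)$.

Suppose next that $y$ does not maximize $A_j$ on $Y(j)$. The set of limits in question is closed, so by moving $y$ slightly towards a maximizer we may assume $A_j(y)>w$. In particular, there is more than one column. For $\epsilon\ge0$, consider the convex function
\[g_\epsilon=\max_{l\ne j}B^\epsilon_l-B^\epsilon_j.\]
We have $g_0(y)\le0$. If $g_0$ were negative somewhere, then by convexity $j$ would be the unique best reply at points arbitrarily close to $y$, giving $w\ge A_j(y)$. So $g_0\ge0$ on $Y$ and $g_0(y)=0$.

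Let $y^\epsilon$ minimize $g_\epsilon(\cdot)+\frac12\|\cdot-y\|^2$ on $Y$. Since $g_\epsilon\to g_0$ uniformly, $y^\epsilon\to y$. The first-order condition gives
\[g_\epsilon\ge\ell_\epsilon:=g_\epsilon(y^\epsilon)+\langle y-y^\epsilon,\cdot-y^\epsilon\rangle\quad\text{on }Y,\]
and $\|\ell_\epsilon\|_\infty\to0$. Put $\lambda_\epsilon=\epsilon+\|\ell_\epsilon\|_\infty^{1/2}$, and add to column $j$ of $B^\epsilon$ the affine function
\[\psi_\epsilon=\ell_\epsilon+\lambda_\epsilon\big(A_j(y^\epsilon)-A_j(\cdot)\big).\]
Leave $A$ unchanged. The new games converge to $(A,B)$. Since $A_j(y^\epsilon)\to A_j(y)>w$, for small $\epsilon$ we have $\psi_\epsilon>0$ wherever $A_j\le w$.

The new best reply region of $j$ is $\{g_\epsilon\le\psi_\epsilon\}$. It contains $y^\epsilon$, and on it $\ell_\epsilon\le\psi_\epsilon$, that is, $A_j\le A_j(y^\epsilon)$. Now let $l\ne j$ be a best reply to $y'$ in the new game, so that $g_\epsilon(y')\ge\psi_\epsilon(y')$. If $g_\epsilon(y')<0$, then $A_j(y')\le w$ by \eqref{molod}, whence $\psi_\epsilon(y')>0$, a contradiction. So $g_\epsilon(y')\ge0$, and $l$ is a best reply under $B^\epsilon$. By \eqref{molod}, $A_l(y')\le w<A_j(y^\epsilon)$. Thus $(y^\epsilon,j)$ is an optimistic solution of the new game.

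The last assertion follows from Lemma \ref{ties}(b) and (c) for two-player games, with $k=1$.
\end{proof}

\begin{theorem}\label{three}
In a generic three-player game:

(a) $\alpha^L=\alpha^*$. For every $\epsilon>0$, the leader has a commitment that gives him more than $\alpha^*-\epsilon$ in every equilibrium of the ensuing subgame.

(b) $x^*$ is the only equilibrium path on which player 3 uses a pure strategy.

(c) The leader's equilibrium payoffs form the interval $[\alpha^*,\alpha^H]$.

(d) If player 3 is restricted to pure strategies, the equilibrium paths of the grid games converge to $x^*$ as $n_1,n_2\to\infty$, at any relative rates.
\end{theorem}
\begin{proof}
Assume that $u\in P^*$ and that $u|x_1\in P^*$ for a dense set of $x_1$. This condition is semialgebraic. It is residual, since for each rational $x_1$ the requirement $u|x_1\in P^*$ is open and dense. Hence it is generic.

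(a) Choose $x_1$ with $u|x_1\in P^*$ in an open set given by Theorem \ref{main}(b). The two-player game $u|x_1$ has only one equilibrium path, so the continuation of every equilibrium after $x_1$ is as close to $x^*$ as we wish. This proves the second statement and $\alpha^L\ge\alpha^*$. The reverse inequality holds because $x^*$ is an equilibrium path.

(b) Since $x^*\in R_3[u]$, its last coordinate is pure. Let $x=(x_1,y,j)$ be any equilibrium path with $j$ pure. By Lemma \ref{limit}, $(y,j)\in\conv\Phi(u|x_1)$, so $x\in\conv R_2[u]$ by Lemma \ref{ties}(a). By (a), $u_1(x)\ge\alpha^*$. But $x^*$ is the only maximizer of $u_1$ on $\conv R_2[u]$, so $x=x^*$.

(c) Let $(x_1,y,z)$ be an equilibrium path that pays the leader $\alpha^H$, and let $j$ be best for player 2 among the pure strategies in the support of $z$. As $z'$ moves along the segment from $z$ to $j$, it remains a best reply and the payoff of player 2 does not decrease. So $(x_1,y,z')\in E_2$ throughout. As in (b), the endpoint $(x_1,y,j)$ lies in $\conv R_2[u]$, so it pays the leader at most $\alpha^*$. Every value in $[\alpha^*,\alpha^H]$ is therefore attained on the segment. A point of $E_2$ that pays the leader at least as much as the equilibrium path $x^*$ belongs to $E_1$.

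(d) By (b), it suffices to show that every limit of equilibrium paths of grid games lies in $E_1$. We argue as in \citet{HLRR90}. Limits of grid continuations from stage 3 lie in $E_3$. Suppose that limits of grid continuations from stage $k+1$ lie in $E_{k+1}$, and let $x^n\to x$ be grid continuations from stage $k\le2$. Then $x\in E_{k+1}$. Given $y\in X_k$, take grid points $y^n\to y$. The continuations after $(x^n_{<k},y^n)$ have a limit point in $E_{k+1}[x_{<k},y]$, and it pays player $k$ at most $u_k(x)$. Hence $x\in E_k$.
\end{proof}

In generic three-player games, $\alpha^*$ is thus the commitment value in the original sense of \citet{LM16}: it is the most that the leader can secure, up to any $\epsilon>0$, against all subgame perfect behavior of the others.

\subsection{Four or more players}
In Example \ref{basic} the indeterminacy rests on a player who mixes although he gains nothing by doing so. With four players, it persists when nobody does this.

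\begin{proposition}\label{four}
Let $N\ge4$, with two pure strategies for each player. There is a non-empty open set of games in which a non-degenerate interval of leader payoffs is obtained at equilibria with the following properties: players $4,\ldots,N$ always use pure strategies, and each of players $1,2,3$ loses strictly by any deviation from the path.
\end{proposition}
\begin{proof}
Give players $5,\ldots,N$ strictly dominant strategies, as in the proof of Theorem \ref{open}. Let $p,q,r,s$ be the probabilities of the first strategies of players $1,\ldots,4$, and put
\begin{align*}
u_1&=(1-r)(1-s), & u_2&=2rs+(1-r)(1-s),\\
u_3&=r(1-s)+(1-r)s, & u_4&=s\big(q-\tfrac12+(p-\tfrac12)(r-\tfrac12)\big).
\end{align*}
Let $u'$ be within $\eta=1/100$ of $u$ in every entry. The estimates below concern equilibria of $u'$, but are expressed through the functions $u_k$. A player who can secure $u_k\ge c$ obtains $u_k\ge c-2\eta$ in equilibrium. We restrict player 4 to $s\in\{0,1\}$, which costs him nothing. All subgames still have equilibria, by Lemma \ref{harris}.

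In $u'$, the advantage of $s=1$ for player 4 has the form $(1-r)a(p,q)+r\,b(p,q)$. Here $a$ and $b$ are within $2\eta$ of $q-\frac14-\frac p2$ and $q-\frac34+\frac p2$ respectively, and their partial derivatives are within $4\eta$ of the unperturbed ones. So both increase in $q$, and they vanish at points $q_a(p),q_b(p)\in(0,1)$. The function $q_a$ is strictly increasing, $q_b$ is strictly decreasing, and their graphs cross at a single point $(p_0,q_0)$.

Suppose that $p\le p_0$ and $(p,q)\ne(p_0,q_0)$. Then $q>q_a(p)$ or $q<q_b(p)$, that is, $a>0$ or $b<0$. Player 3 secures $u_3=1$, by choosing $r=0$ in the first case and $r=1$ in the second. Hence every equilibrium continuation has $u_1\le u_2\le2(1-u_3)\le4\eta$.

Suppose that $p>p_0$. For $q_b(p)<q<q_a(p)$ we have $a<0<b$. Player 4 then chooses $s=1$ if $r$ exceeds $a/(a-b)$, and $s=0$ if $r$ is smaller. This threshold takes every value in $(0,1)$ as $q$ varies, so player 2 can set it to $0.45$. Player 3 can then approach $u_3=0.55$ with $s=1$, while $s=0$ gives $u_3\le0.45$. The result is $s=1$ and $r\ge0.45$, so player 2 secures $u_2\ge0.9$. Player 3 can always secure $u_3=1/2$ by choosing $r=1/2$. Thus every equilibrium continuation after $p$ has $u_2+u_3\ge1.4-4\eta>1$. Since $u_2+u_3=1$ when $s=0$, it has $s=1$, and therefore $u_1=0$.

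After $(p_0,q_0)$, player 4 is indifferent for every $r$. Fix $t\in[0.6,0.9]$, and let him choose $s=0$ if $r\le t$ and $s=1$ otherwise. The payoff $u'_3$ is strictly increasing in $r$ when $s=0$, and any $r>t$ gives $u_3<0.4$. So $r=t$ is the only optimal choice of player 3. The play $(p_0,q_0,t,0)$ has $u_1=u_2=1-t\ge0.1$. Use arbitrary equilibrium continuations after deviations of players 1 and 2. By the two preceding paragraphs, a deviator receives at most $5\eta<0.1-\eta$ in $u'$. We obtain an equilibrium with the stated properties for each $t$, and the leader's payoffs cover $[0.11,0.39]$.
\end{proof}

Part (a) of Theorem \ref{three} does not extend to four players either.

\begin{example}
Put in front of the $2\times2\times2$ game \eqref{ex} a new leader with two strategies, whose choice affects no payoff and whose own payoff is $-q(1-r)$. Consider any game whose entries differ from these by less than $\eta=\theta/4$. After each commitment of the new leader, the remaining game lies in the open set of Theorem \ref{open}, and it has the equilibrium path $(\bar x_1,e,\theta)$. This path depends continuously on his commitment, so he has an optimal choice against it. Hence $\alpha^L\le-(1-\theta)+\eta$.

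On the other hand, the proof of Theorem \ref{open} shows that $q(1-r)\le2\eta$ on the commitment paths of the three-player games of that open set. By Lemmas \ref{irr}(a) and \ref{rirr}, the same bound holds on $\Phi(v)$ for every game $v$ of the set. By Lemma \ref{ties}(a), our four-player game has $\alpha^*\ge-3\eta$ whenever it lies in $P^*$. Thus $\alpha^L<\alpha^*$ on an open set of four-player games.
\end{example}

With two or three players, the commitment value of a generic game may therefore be defined by the lowest equilibrium payoff, by pure replies of the last player, or by inducibility, and the result is the same. With four players the first two descriptions no longer characterize it, whereas inducibility determines the whole path in generic games with any number of players.

\end{document}
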